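# Minimax Rate and Sharp Low-Degree Threshold for the Factors of a Generalized Canonical Correlation Analysis of Many Gaussian Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ i.i.d. Gaussian observations of $q$ sets of $m$ variables with unknown covariance matrices, $q$ being large and at most $m$. The sets are linked through one canonical component each. The correlation matrix of these components is unknown and well conditioned, and the squared correlations of each component with the others sum to at least $s\le 1/64$. We prove that the minimax risk for the canonical factors is of order $\min(1,m/(ns))$, whatever $q$. This rate is attained in polynomial time once $n$ exceeds a multiple of $m\sqrt q/s$, and polynomials of low degree in the data cannot avoid the factor $\sqrt q$. When the correlations are evenly spread, $q\to\infty$ and $mq=o(n)$, the transition is at $n=m\sqrt q/(2s)$. Above it, a recursion on the metrics of the sets gives a consistent estimator. Below it, on a random instance of the model, no polynomial of degree $q^{1/40}$ does asymptotically better than a constant.

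**Key Words and Phrases:** Canonical correlation analysis, Minimax estimation, Recursive method, Low-degree polynomials

**AMS Subject Classifications. Primary:** 62H20; **Secondary:** 62C20, 60B20, 68Q17.

## 1 Introduction

Consider $q$ sets of $m$ variables observed on $n$ individuals, and their generalized canonical correlation analysis (gCCA) in the sense of Carroll (1968). Monnez (2008) estimates recursively the regression of each set on each other one. From these regressions he builds a process which approximates the factors as $n\to\infty$, with $m$ and $q$ fixed. We ask how many observations are needed when $m$ and $q$ are large, and whether those which suffice in principle also suffice for a feasible computation.

We treat Gaussian sets linked through one canonical component each, with $q\le m$ (assumptions H1 and H2 below). Let $s$ be a lower bound on the sum of the squared correlations of a component with the others. Three sample sizes appear.

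- **$m/s$.** This is the order of the number of observations which are necessary and sufficient without constraint on computation (Theorem 2).
- **$m\sqrt q/(2s)$.** A multiple of this number suffices in polynomial time (Theorem 4), and a fraction of it is insufficient for polynomials of low degree (Theorem 9). For evenly spread correlations and $mq=o(n)$, the two bounds meet at the constant $1/2$ (Theorems 6 and 9).
- **$mq/s$.** On the instances used for the lower bounds, and for $mq=o(n)$, the first general component of the gCCA of the sample is asymptotically uninformative below a fraction of this number (Proposition 1).

The lower bound for polynomials is unconditional. Such bounds are the usual evidence of computational hardness, but we do not prove a lower bound for all polynomial-time algorithms.

For two sets, the high-dimensional behaviour of the sample analysis is described by Bao et al. (2019) and by Bykhovskaya and Gorin (2023). Du, Hu and Lepsveridze (2026) attain the information-theoretic threshold by a spectral method, for two sets with known covariance matrices. Yang, Sen and Lu (2026) do so in a Wigner model with a fixed number of views and known correlations. No computational gap appears in these Gaussian settings, and Du, Hu and Lepsveridze ask for multi-view methods which need no knowledge of the correlations. We find that, with many sets, this ignorance costs at most a constant factor statistically, but a factor $\sqrt q$ for polynomials. The gap known for sparse canonical analysis (Gao, Ma and Zhou, 2017) comes from sparsity, which is absent here. Square-root gaps closer to ours occur in tensor PCA (Montanari and Richard, 2014) and in multi-layer block models (Lei, Zhang and Zhu, 2024).

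The second section gives the model and the third the minimax risk. The recursive method is studied in the fourth and the polynomials in the fifth. We write $A'$ for the transpose of $A$, $\|A\|$ for its operator norm, and $\|A\|_F$, $\langle\cdot,\cdot\rangle$ for the Hilbert-Schmidt norm and inner product. The letters $c$ and $K$ denote positive absolute constants which may change from line to line. Running times count arithmetic operations and spectral decompositions.

## 2 Generalized canonical correlation analysis of many sets

### 2.1 The model

Throughout, $q_0\le q\le m$ with $q_0$ a large absolute constant, $p=qm$ and $0<s\le 1/64$. Let $Z=(Z^1,\dots,Z^q)$ be a centered Gaussian vector, $Z^k\in\mathbb R^m$. An unknown mean would only cost one observation. Let $C$ be the covariance matrix of $Z$, with diagonal blocks $C^k$ and off-diagonal blocks $C^{kl}$. Suppose:

(H1) *The $C^k$ are positive definite. There are vectors $\eta^k$ with $\eta^{k\prime}C^k\eta^k=1$ and a correlation matrix $R$ such that $C^{kl}=R_{kl}\,C^k\eta^k(C^l\eta^l)'$ for $k\ne l$.*

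(H2) *$\|R-I\|\le 1/2$, and $\sum_{l\ne k}R_{kl}^2\ge s$ for every $k$.*

Thus $R$ is the correlation matrix of the components $V^k=\eta^{k\prime}Z^k$. All the parameters are unknown. The loss of an estimator is
$$L=\frac1q\sum_{k=1}^q\left(1-\operatorname{corr}^2(\hat\eta^{k\prime}Z^k,V^k)\right),$$
the correlations being computed under the law of $Z$ with $\hat\eta$ fixed.

The methods of Sections 2.3, 3 and 4 are equivariant under a change of basis in each set. In their study we may therefore take $C^k=I$. We then write $u_k$ for the unit vector $\eta^k$, and $U$ for the block diagonal $(p,q)$ matrix with blocks $u_k$. This gives
$$C=I+U(R-I)U',\qquad L=\frac1q\sum_k\sin^2(\hat\eta^k,u_k).$$
The general factors with eigenvalue different from $1$ are proportional to $Uy$, where $y$ is an eigenvector of $R$. By Theorem 1 of Monnez (2008), the corresponding canonical factor of set $k$ is $\pm\eta^k$ whenever $y_k\neq0$.

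We shall use the following **random instance**. Take $C^k=I$ and $u_k=m^{-1/2}(\sigma_{k1},\dots,\sigma_{km})'$, with independent uniform signs $\sigma_{ki}$. Independently, let $\zeta$ be a symmetric $(q,q)$ matrix with zero diagonal and independent uniform signs above it, conditioned on $\|\zeta\|\le4\sqrt{q-1}$. This event has probability at least $1-e^{-cq}$ (Füredi and Komlós, 1981; Alon, Krivelevich and Vu, 2002). Put
$$R=I+\rho\zeta,\qquad \rho^2=s/(q-1).$$
Then $\|R-I\|\le4\sqrt s$, so H1 and H2 hold. Any two sets have the single nonzero canonical correlation $\rho$.

### 2.2 Gaussian bounds

A hat on a covariance matrix denotes its empirical version. We use four known facts. The first is the Hanson-Wright inequality, and the next two follow from it by nets (Vershynin, 2018).

(G1) For $n$ observations of $N(0,\Sigma)$ and a fixed matrix $A$, with probability at least $1-2e^{-x}$,
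$$|\langle\hat\Sigma-\Sigma,A\rangle|\le K\|\Sigma\|\left(\|A\|_F\sqrt{x/n}+\|A\|\,x/n\right).$$

(G2) Take two centered jointly Gaussian vectors of dimension at most $d$, with covariance matrices $\Sigma_1,\Sigma_2$, and put $y=(d+x)/n$. With probability at least $1-2e^{-x}$, their empirical cross-covariance is within $K(\|\Sigma_1\|\|\Sigma_2\|)^{1/2}(\sqrt y+y)$ of its mean in operator norm.

(G3) If $G$ is a standard Gaussian $(N,d)$ matrix and $\Lambda$ is symmetric and fixed, then with probability at least $1-2e^{-d}$,
$$\|G'\Lambda G-(\operatorname{tr}\Lambda)I\|\le K(\sqrt d\,\|\Lambda\|_F+d\|\Lambda\|).$$

(G4) Suppose in G3 that $d\to\infty$, $d/N\to0$, $\Lambda\succeq0$, $\|\Lambda\|$ is bounded and $\operatorname{tr}\Lambda^2/N\to1$. Then the spectral distribution of $(G'\Lambda G-(\operatorname{tr}\Lambda)I)/\sqrt{dN}$ tends in probability to the semicircle law $\mu_0$ on $[-2,2]$ (Wang and Paul, 2014).

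Let $g(z)=\int(z-x)^{-1}d\mu_0(x)$.

### 2.3 Analysis of the sample

**Proposition 1** *Assume H1, $q\to\infty$, $p/n\to0$ and $\limsup\sqrt{n/p}\,\|R-I\|<1$. Let $\hat\theta$ be the first general factor of the gCCA of the sample. Then the multiple correlation of $\hat\theta'Z$ with $(V^1,\dots,V^q)$ tends to $0$ in probability.*

**Proof.** Write $\hat C=C^{1/2}(I+\sqrt{p/n}\,W)C^{1/2}$. The matrix $W$ is orthogonally invariant and its spectral distribution tends to $\mu_0$ by G4. The Gaussian bounds on extreme singular values give $\|W\|\le2+o_P(1)$ (Davidson and Szarek, 2001).

Let $S$ be block diagonal with blocks $(\hat C^k)^{-1/2}$. By G2, $\|S-I\|=O_P(\sqrt{m/n})=o_P(\sqrt{p/n})$. Hence
$$\sqrt{n/p}\,(S\hat CS-I)=W+\sqrt{n/p}\;U(R-I)U'+o_P(1).$$
Let $\lambda$ be the greatest eigenvalue of this matrix and $\psi$ a unit eigenvector, so that $\hat\theta\propto S\psi$. As $q=o(p)$, interlacing gives $\lambda\ge2-o_P(1)$.

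For $z>2$, concentration on the sphere and a net in $\mathbb R^q$ give $\|U'(z-W)^{-1}U-g(z)I\|\to0$ in probability. Since $g(z)<1$, the greatest eigenvalue of $W+UU'$ is at most $2+o_P(1)$. For some fixed $h<1$, it follows that
$$\lambda\le2-(1-h)\|U'\psi\|^2+o_P(1).$$
Thus $U'\psi\to0$ in probability, which proves the result. ■

On the random instance, the last assumption holds for $n\le mq/(17s)$.

## 3 Minimax estimation of the canonical factors

**Theorem 2** *For every $n$, the supremum being over the laws satisfying H1 and H2,*
$$c\min\left(1,\frac m{ns}\right)\le\inf_{\hat\eta}\sup E[L]\le K\min\left(1,\frac m{ns}\right).$$
*The lower bound holds even for known $C^k$ and for any known $R$ which satisfies H2 with equality in every row.*

**Proof.** *Upper bound.* We may assume $ns\ge Km$. Compute $S_k=(\hat C^k)^{-1/2}$ on one half of the sample. Let $\tilde C$ be the empirical covariance matrix of $(S_kZ^k)_k$ on the other half.

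Let $\mathcal A$ be the set of symmetric matrices of operator norm at most $1$, with zero diagonal blocks and off-diagonal blocks $r_{kl}v_kv_l'$, the $v_k$ being unit vectors. Let $\hat A$ minimize $\|\tilde C-\cdot\|_F$ over $\mathcal A$, with vectors $\hat v_k$, and put $\hat\eta^k=S_k\hat v_k$. This is a constrained form of the sum of squared correlations criterion of Kettenring (1971).

Fix $m\le x\le cn$. By G2 and $q\le m$, with probability at least $1-Ke^{-x}$,
$$\max_k\|S_k-I\|\le K\sqrt{x/n}\le1/4.\tag{1}$$
Condition on a first half satisfying (1). The off-diagonal part $A$ of $E[\tilde C]$ has blocks $R_{kl}(S_ku_k)(S_lu_l)'$ and belongs to $\mathcal A$. So $\Delta=\hat A-A$ satisfies
$$\|\Delta\|_F^2\le2\langle\tilde C-E[\tilde C],\Delta\rangle.$$
We can write $\Delta=P\Theta P'$, where $P$ is block diagonal with $(m,2)$ blocks having orthonormal columns, $\|\Theta\|_F=\|\Delta\|_F$ and $\|\Theta\|\le2$.

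Put $r=\sqrt{qx/n}$ and consider the trilinear form $\langle\tilde C-E[\tilde C],P_1\Theta P_2'\rangle$. Give the block diagonal matrices $P_1,P_2$ the operator norm, and give $\Theta$ the norm $\max(\|\Theta\|_F/r,\|\Theta\|)$. The three spaces have total dimension $4qm+4q^2\le8qx$. The norm of the form is at most $4$ times its maximum over $1/4$-nets of the unit balls, that is, over at most $9^{8qx}$ triples. By G1 this norm is at most $Kr^2$ with probability at least $1-e^{-x}$. Therefore
$$\|\Delta\|_F^2\le Kr^2\max(\|\Delta\|_F/r,2),\qquad\text{hence}\qquad\|\Delta\|_F^2\le Kqx/n.$$

Multiplying the $k$th block row of $\Delta$ by $I-\hat v_k\hat v_k'$ shows that its squared norm is at least $cs\sin^2(\hat v_k,S_ku_k)$. With (1), this gives $L\le Kx/(ns)$. That inequality is trivial for $x>cn$. Integration in $x$ gives the upper bound.

*Lower bound.* Fix $R$ as in the statement, for instance a value of the random instance. For $\delta\le1$ there are $e^{cm}$ unit vectors whose mutual distances are at most $\delta$ and whose mutual angles have sine at least $c\delta$. Draw the $u_k$ independently and uniformly among them.

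Changing one $u_k$ changes $C$ by at most $\sqrt{2s}\,\delta$ in the norm $\|\cdot\|_F$. The spectrum of $C$ lies in $[1/2,3/2]$, so the Kullback divergence between the two laws of the sample is at most $Kns\delta^2$. Take $\delta^2=c\min(1,m/(ns))$. Fano's inequality, applied conditionally on $(u_l)_{l\ne k}$, gives $E[\sin^2(\hat\eta^k,u_k)]\ge c\delta^2$ for each $k$. ■

Remark that the minimization over $\mathcal A$ can be avoided on the random instance if $\zeta$ is revealed and $n\ge p$. The matrix with blocks $\zeta_{kl}\hat C^{kl}$ has a mean with greatest eigenvalue $\rho(q-1)$, eigenvector $(u_k)_k$ and no other positive eigenvalue. By G1 and a net, it is within $K\sqrt{p/n}$ of this mean with probability at least $1-e^{-p}$. The blocks of its first eigenvector then have loss at most $Km/(ns)$. The difficulty studied below comes from the unknown signs.

## 4 Recursive approximation of the canonical factors

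### 4.1 A regression step

Give each set a metric $M_l\succeq0$, and take two independent samples of size $n$, indexed by $1$ and $2$. Let $S_k=(\hat C_1^k)^{-1/2}$. Define $\hat\eta^k=S_k\psi_k$, where $\psi_k$ is the first left singular vector of
$$S_k\Big(\sum_{l\ne k}\hat C_1^{kl}M_l\hat C_2^{lk}\Big)S_k.$$

**Lemma 3** *Assume H1, H2 and $C^k=I$. Let the $M_l$ be fixed, with $\|M_l\|\le2$, $\sum_l\operatorname{rank}M_l\le d$ and $\gamma_k=\sum_{l\ne k}R_{kl}^2\,u_l'M_lu_l\ge s/4$ for every $k$. For $x\ge m$, with probability at least $1-Ke^{-x}$,*
$$\max_k\sin^2(\hat\eta^k,u_k)\le K\left(\frac x{ns}+\frac{xd}{(ns)^2}\right).$$

**Proof.** We may assume $x\le cns$. Fix $k$ and let $Y=(M_l^{1/2}Z^l)_{l\ne k}$. This vector lies in a space of dimension at most $d$, and its covariance matrix has norm at most $3$. Its cross-covariance with $Z^k$ is $u_kb'$, with $\|b\|^2=\gamma_k$. Let $\Xi_1,\Xi_2$ be the empirical versions of $u_kb'$. The sum above equals $\Xi_1\Xi_2'$.

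With probability at least $1-Ke^{-2x}$,
$$\|\Xi_2\|\le\sqrt{\gamma_k}+K\sqrt{\frac{x+d}n},\qquad\|\Xi_2b-\gamma_ku_k\|\le K\sqrt{\frac{\gamma_kx}n},$$
$$\|\Xi_1\Xi_2'-u_kb'\Xi_2'\|\le K\|\Xi_2\|\sqrt{\frac xn}.$$
The first bound is G2 when $d\le n$. When $d>n$, bound $\|\Xi_2\|^2$ by the product of the norms of the empirical covariance matrices of $Z^k$ and $Y$, and apply G2 to these. The second bound is G2 for $Z^k$ and $b'Y$. The third is G2 for $Z^k$ and $\Xi_2Y$, conditionally on sample 2.

So $\Xi_1\Xi_2'$ is within $K(\sqrt{\gamma_kx/n}+\sqrt{x(x+d)}/n)$ of $\gamma_ku_ku_k'$. The perturbation bound for singular vectors, (1) and a union over $k$ end the proof. ■

**Theorem 4** *Assume H1, H2 and $n\ge Km\sqrt q/s$. There is an estimator, computed in polynomial time without knowledge of the parameters, such that $E[L]\le Km/(ns)$.*

**Proof.** Divide the sample into five parts. The first gives matrices $\hat C_0^l$. Apply Lemma 3 to the next two, with
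$$M_l=(\hat C_0^l)^{-1},\qquad d=p,\qquad x=x_0=c\min(ns,(ns)^2/p)\ge m.$$
Outside an event of probability $Ke^{-x_0}\le K/x_0\le Km/(ns)$, all the $\hat C_0^l$ have their spectrum in $[1/2,2]$ and all the squared sines are at most $1/2$.

Normalize these estimates by $\hat\eta^{l\prime}\hat C_0^l\hat\eta^l=1$. Apply Lemma 3 to the last two parts, with $M_l=\hat\eta^l\hat\eta^{l\prime}$ and $d=q\le ns$, and integrate in $x$. ■

### 4.2 Definition of the process

To reach the exact constant, we improve the metrics recursively, all the steps using the same sample. Let $X^k$ be the $(n,m)$ data matrix of set $k$, $S_k=(\hat C^k)^{-1/2}$ and $Q_k=X^kS_k/\sqrt n$. For $0\le a<1$, define
$$f_a(x)=\frac{\sqrt{1-a^2}}{1+a^2-ax}\qquad(|x|\le2),$$
and extend $f_a$ continuously by constants outside $[-2,2]$.

Fix $\varepsilon\in(0,1)$ and $a\in(1/2,1)$. Let $T$ be the least integer with $a(1+\varepsilon)^{1-T}\le1/2$. Put $a_0=0$, and $a_t=a(1+\varepsilon)^{t-T}$ for $1\le t\le T$.

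The process is indexed by a step $t$, a family $F\subset\{1,\dots,q\}$ of at most $T+1-t$ deleted sets, and a set $k\notin F$. Start from $M^0_{k,F}=I$ and define
$$A^t_{k,F}=\sum_{l\notin F\cup\{k\}}Q_l\,M^{t-1}_{l,F\cup\{k\}}\,Q_l',$$
$$N^t_{k,F}=\frac n{\sqrt{mp}}\;Q_k'\Big(A^t_{k,F}-\frac{\operatorname{tr}A^t_{k,F}}n\,I\Big)Q_k\qquad(1\le t\le T+1),$$
$$M^t_{k,F}=f_{a_t}(N^t_{k,F})\qquad(1\le t\le T).$$
The estimator is $\hat\eta^k=S_k\psi_k$, where $\psi_k$ is a unit eigenvector of $N^{T+1}_{k,\emptyset}$ for its greatest eigenvalue.

As in the cavity method (Mézard and Montanari, 2009), the deletions make $A^t_{k,F}$ a function of the sets outside $F\cup\{k\}$. The $N^t_{k,F}$ depend on the data only through the standardized regression matrices $Q_k'Q_l=S_k\hat C^{kl}S_l$, so one pass over the observations suffices. The running time is $q^{O(1/\varepsilon)}$ times a polynomial in $n$ and $m$.

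### 4.3 Principle of the study of convergence

Suppose:

(H3) *$\max_{k\ne l}R_{kl}^2\le K_1s/q$ for a fixed number $K_1$.*

(H4) *$q\to\infty$, $p/n\to0$ and $ns/(m\sqrt q)\to\tau\in(0,\infty)$.*

The random instance satisfies H3. Assumption H4 implies $s\to0$.

In the rest of this section, a random quantity is called $o(1)$ if, for every fixed $\delta>0$, it exceeds $\delta$ in norm with probability at most $e^{-c'm}$ for large $q$. Here $c'>0$ may depend on $\delta$ and on the fixed parameters. It is called $O(1)$ if this holds for some fixed $\delta$. There are at most $m^{T+2}$ pairs $(k,F)$, so such estimates can be made simultaneous.

We shall see that $N^t_{k,F}$ is close to a semicircular matrix plus a term $\alpha u_ku_k'$. For $\alpha\ge0$, let
$$d\mu_\alpha(x)=\frac{d\mu_0(x)}{1+\alpha^2-\alpha x}+\mathbf 1_{\{\alpha>1\}}(1-\alpha^{-2})\,\delta_{\alpha+1/\alpha}.$$
This is the measure with Stieltjes transform $g/(1-\alpha g)$, familiar from rank one perturbations (see Benaych-Georges and Nadakuditi, 2011).

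**Lemma 5** *Let $q\to\infty$. Let $G$ be a standard Gaussian $(p,m)$ matrix, and let $\Lambda\succeq0$ be nonrandom, with $\|\Lambda\|$ bounded and $\operatorname{tr}\Lambda^2/p\to1$. Put $W=(G'\Lambda G-(\operatorname{tr}\Lambda)I)/\sqrt{mp}$. For a unit vector $u$, a bounded $\alpha\ge0$ and a bounded Lipschitz function $f$,*
$$\frac1m\operatorname{tr}f(W+\alpha uu')=\int f\,d\mu_0+o(1),\qquad u'f(W+\alpha uu')u=\int f\,d\mu_\alpha+o(1).$$
*Moreover, for $0\le a<1$ and $\alpha\ge a$,*
$$\int f_a^2\,d\mu_0=1,\qquad\int f_a\,d\mu_\alpha\ge(1-a^2)^{-1/2}.\tag{2}$$

**Proof.** Passing to a subsequence, we may assume that $\alpha$ converges. The first limit holds in probability by G4 and interlacing. By orthogonal invariance, $u'(z-W)^{-1}u\to g(z)$ in probability for nonreal $z$. The Sherman-Morrison formula then gives the second limit in probability.

The event $\|G\|\le3\sqrt p$ has probability at least $1-e^{-p/2}$. On it, the map $G\mapsto W$ has a Lipschitz constant of order $m^{-1/2}$ for $\|\cdot\|_F$. A Lipschitz function of symmetric matrices is Lipschitz for this norm. Gaussian concentration therefore gives the exponential bounds.

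The function $(1+a^2-ax)^{-1}$ is the generating function of the orthonormal polynomials of $\mu_0$. Hence
$$\int\frac{d\mu_0(x)}{(1+a^2-ax)(1+y^2-yx)}=\frac1{1-ay}\qquad(0\le y\le1).$$
This proves the first part of (2), and the second when $\alpha\le1$. When $\alpha=1/y>1$,
$$\frac{\int f_a\,d\mu_\alpha}{\sqrt{1-a^2}}=\frac{y^2}{1-ay}+\frac{1-y^2}{(1-a)^2}=\frac1{1-a}+\frac{a(1-y)}{1-a}\left(\frac{1+y}{1-a}-\frac{y^2}{1-ay}\right).$$
The right side is at least $1/(1-a)\ge1/(1-a^2)$. ■

The function $f_\alpha$ is the normalized density of $\mu_\alpha$. It gives more weight to $u_k$ even when $\alpha<1$, that is, before $\mu_\alpha$ has an atom. One step with this function replaces $\alpha$ by $\tau/\sqrt{1-\alpha^2}$. This map has no fixed point in $[0,1)$ exactly when $\tau>1/2$.

### 4.4 Convergence of the process

**Theorem 6** *Assume H1 to H4 and $2\tau>1+\varepsilon$. For large $q$, with probability at least $1-e^{-c'm}$, the process satisfies*
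$$\max_k\left(1-\operatorname{corr}^2(\hat\eta^{k\prime}Z^k,V^k)\right)\le K(1-a^2).$$
*If $2\tau>(1+\varepsilon)^2$, there is a polynomial-time estimator, depending only on $\varepsilon$, such that $E[L]=O(m/(ns))\to0$.*

**Proof.** Take $C^k=I$. We have $a_1\le1/2$, and $y\sqrt{1-y^2}\le1/2$ on $[0,1]$. Hence
$$\tau(1-a_{t-1}^2)^{-1/2}>a_t\qquad(1\le t\le T).\tag{3}$$
We prove by induction on $t\le T$ that, for all $(k,F)$,
$$\frac1m\operatorname{tr}\big[(M^t_{k,F})^2\big]=1+o(1),\qquad u_k'M^t_{k,F}u_k\ge(1-a_t^2)^{-1/2}-o(1).\tag{4}$$
This is clear for $t=0$. All the metrics are positive and bounded by construction. By G2, $\hat C-C=o(1)$ and $S_l-I=o(1)$.

Assume (4) at step $t-1$. Fix $(k,F)$ and let $J$ be the complement of $F\cup\{k\}$. An index $J$ denotes restriction to these sets. Write
$$M_l=M^{t-1}_{l,F\cup\{k\}},\qquad A=A^t_{k,F},\qquad\bar A=A-(\operatorname{tr}A/n)I.$$

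*The matrix $A$.* We have $A=Q_J\operatorname{diag}(M_l)Q_J'$ and $Q_J'Q_J=C_J+o(1)$. The matrix $C_J-I$ has rank at most $q$ and norm at most $1/2$. It follows that $A\succeq0$, $\operatorname{rank}A\le p$, $\|A\|=O(1)$, $\operatorname{tr}A/n=o(1)$ and
$$\frac1p\operatorname{tr}A^2=\frac1p\sum_{l\in J}\operatorname{tr}M_l^2+o(1)=1+o(1).\tag{5}$$

*The conditional law of $X^k$.* Let $r=(R_{lk})_{l\in J}$, $b=R_J^{-1}r$ and $w=X^JU_Jb$. By H2 and H3, $s(1-o(1))\le\|r\|^2\le K_1s$ and $\|b\|\le2\|r\|$. The regression of $Z^k$ on the sets of $J$ gives
$$X^k=G\Omega+wu_k',\qquad\Omega=(I-(r'b)\,u_ku_k')^{1/2}=I+o(1),$$
where $G$ is a standard Gaussian $(n,m)$ matrix independent of $X^J$. In particular $G$ is independent of $A$ and $w$. We expand
$$N^t_{k,F}=S_kX^{k\prime}\bar AX^kS_k/\sqrt{mp}.$$

*The term in $w$.* We have $\|w\|^2=ns\,O(1)$ and $C_JU_Jb=U_Jr$. So $Q_J'w/\sqrt n=U_Jr+\sqrt s\,o(1)$. This gives
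$$\frac{w'\bar Aw}{\sqrt{mp}}=\alpha+o(1),\qquad\alpha=\frac n{m\sqrt q}\sum_{l\in J}R_{kl}^2\,u_l'M_lu_l.$$
The number $\alpha$ is a function of $X^J$ and is $O(1)$. By (4),
$$\alpha\ge\tau(1-a_{t-1}^2)^{-1/2}-o(1).\tag{6}$$

*The cross terms.* Given $X^J$, the vector $G'\bar Aw$ has law $N(0,\|\bar Aw\|^2I_m)$. Its norm is $\sqrt{mns}\,O(1)=mq^{1/4}O(1)$, which is negligible compared with $\sqrt{mp}=m\sqrt q$.

*The term in $G$.* We have
$$G'\bar AG=G'AG-(\operatorname{tr}A)I-\frac{\operatorname{tr}A}n\,(G'G-nI).$$
By G2, the last term has norm $p\sqrt{m/n}\,O(1)=\sqrt{mp}\,o(1)$.

Collecting these estimates,
$$N^t_{k,F}=W+\alpha u_ku_k'+o(1),\qquad W=\frac{G'AG-(\operatorname{tr}A)I}{\sqrt{mp}}.\tag{7}$$
Condition on $X^J$ and diagonalize $A$. By (5), $W$ has the form required in Lemma 5. By G3, $\|W\|\le K_0$ outside an exponentially unlikely event, with $K_0$ absolute.

The remainder in (7) stays $o(1)$ after a fixed continuous function is applied, as one sees by uniform approximation with polynomials. For $t\le T$, (3) and (6) give $\alpha\ge a_t$ outside an exponentially unlikely event. Lemma 5, applied to $f_{a_t}^2$ and $f_{a_t}$, then proves (4) at step $t$.

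At step $T+1$, (6) gives $\alpha\ge\frac12(1-a^2)^{-1/2}$. By (7) and the perturbation bound for eigenvectors, $\sin^2(\psi_k,u_k)\le K/\alpha^2\le K(1-a^2)$. As $S_k=I+o(1)$, the first assertion follows.

For the second, choose $a$ with $K(1-a^2)\le1/2$ and run the process on $\lfloor n/(1+\varepsilon)\rfloor$ observations. Apply Lemma 3 to the two halves of the remaining ones, with $M_l=\hat\eta^l\hat\eta^{l\prime}$ and $d=q$. The risk is $O(m/(ns))+e^{-c'm}$. The last term is negligible, since $m/(ns)$ is of order $q^{-1/2}$. ■

## 5 Approximation of the canonical factors by polynomials

### 5.1 Definition of the risk

Consider the random instance, and let $X$ be the $(n,p)$ data matrix. As $u_1$ is identifiable only up to sign, we estimate $u_1u_1'$. Define
$$\mathcal R_D=\inf_\Phi E\,\|\Phi(X)-u_1u_1'\|_F^2,$$
where the entries of $\Phi$ are polynomials of degree at most $D$ in the entries of $X$. The constant $I/m$ has risk $1-1/m$.

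Put $y=\sigma_{11}\sigma_{12}$. By symmetry between the off-diagonal entries,
$$\mathcal R_D=\Big(1-\frac1m\Big)(1-\chi_D),\qquad\chi_D=\sup_{\deg\varphi\le D}\frac{E[y\varphi(X)]^2}{E[\varphi(X)^2]}.\tag{8}$$

Call vertices the $p$ variables $(k,i)$. An edge $e$ joins two vertices $(k,i)$ and $(l,i')$ with $k\ne l$, and carries the sign $\xi_e=\zeta_{kl}\sigma_{ki}\sigma_{li'}$. For a multiset $\Gamma$ of edges, let $\kappa(\Gamma)$ be the joint cumulant of $y$ and the $\xi_e$, $e\in\Gamma$. Put
$$\mathcal S_j=\sum_{|\Gamma|=j}\kappa(\Gamma)^2.$$

### 5.2 Reduction to the cumulants of the signs

We use Theorem 2.2 of Schramm and Wein (2022), which states the following. Suppose that $X=Y+G$, where $G$ is standard Gaussian and independent of $(y,Y)$, and all moments are finite. Then
$$\chi_D\le\sum_{d=0}^D\frac1{d!}\sum_{i_1,\dots,i_d}\operatorname{cum}(y,Y_{i_1},\dots,Y_{i_d})^2.\tag{9}$$
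Sharp thresholds for polynomial estimation were obtained in other models by Sohn and Wein (2025).

**Lemma 7** *With $\delta=4\sqrt s$,*
$$\chi_D\le\sum_{1\le j\le D/2}\left(\frac{(n+D)\rho^2}{(1-\delta)^2m^2}\right)^j\mathcal S_j.$$

**Proof.** The matrix $\Delta=C-I$ has the entry $(\rho/m)\xi_e$ on each edge $e$ and is zero elsewhere. As $\|\Delta\|\le\delta$, we can write $X=Y+\sqrt{1-\delta}\,G$, where the rows of $Y$ are conditionally i.i.d. $N(0,\delta I+\Delta)$. We apply (9) after rescaling, which multiplies its term of order $d$ by $(1-\delta)^{-d}$.

For a matrix $t$ with rows $t_1',\dots,t_n'$, the generating function of the cumulants in (9) is
$$\frac{E[y\,e^{\langle t,Y\rangle}]}{E[e^{\langle t,Y\rangle}]}=\frac{E[y\exp(\frac12\sum_it_i'\Delta t_i)]}{E[\exp(\frac12\sum_it_i'\Delta t_i)]}.$$
The terms of odd order vanish, as does the term of order $0$. For individuals $i_1,\dots,i_{2j}$ and vertices $v=(v_1,\dots,v_{2j})$, differentiation gives
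$$\operatorname{cum}(y,Y_{i_1v_1},\dots,Y_{i_{2j}v_{2j}})=\sum_\pi\mathbf 1\{i\text{ is constant on each pair of }\pi\}\,\kappa_\pi(v).$$
Here $\pi$ runs over the pairings of $\{1,\dots,2j\}$, and $\kappa_\pi(v)$ is the joint cumulant of $y$ and the $\Delta_{v_hv_{h'}}$, $\{h,h'\}\in\pi$.

The sum of the squares over $i$ and $v$ is
$$\sum_{\pi,\pi'}n^{\ell(\pi,\pi')}\sum_v\kappa_\pi(v)\kappa_{\pi'}(v),$$
where $\ell(\pi,\pi')$ is the number of cycles of $\pi\cup\pi'$. For every $\pi$,
$$\sum_v\kappa_\pi(v)^2\le2^jj!\,(\rho/m)^{2j}\mathcal S_j,\qquad\sum_{\pi'}n^{\ell(\pi,\pi')}=n(n+2)\cdots(n+2j-2).$$
The last identity is Wick's formula for the $j$th moment of a chi-square variable. There are $(2j)!/(2^jj!)$ pairings, and the Cauchy-Schwarz inequality in $v$ ends the proof. ■

### 5.3 Bound on the cumulants

We use the Füredi-Komlós estimate (Anderson, Guionnet and Zeitouni, 2010, Lemma 2.1.23). Consider closed walks of $j$ steps which visit $b+1$ points and cross each of their edges at least twice. Up to a relabelling of the points, there are at most $2^jj^{3(j-2b)}$ of them. In the case $j=2b$, this is the bound $2^j$ on a Catalan number.

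**Lemma 8** *If $2\le2j\le q^{1/40}$, then $\mathcal S_j\le\dfrac{18}m\,(2m\sqrt q)^j$.*

**Proof.** First drop the conditioning on $\|\zeta\|$, and write $\kappa_0(\Gamma)$ for the resulting cumulant. Let $\bar\Gamma$ be $\Gamma$ together with an extra edge $e_0$ between $(1,1)$ and $(1,2)$, which carries $y$. Let the quotient graph join two sets when $\Gamma$ has an edge between them. Its points are the sets met by $\bar\Gamma$.

Suppose $\kappa_0(\Gamma)\ne0$. Changing the sign of one $\sigma_{ki}$ shows that all the degrees of $\bar\Gamma$ are even. Changing the sign of one $\zeta_{kl}$ shows that each pair of sets carries an even number of edges. A cumulant vanishes when its arguments split into two independent families, so the quotient graph is connected.

Let $\bar\Gamma$ have $v$ vertices and $\nu$ connected components, and let it meet $b+1$ sets. Then
$$r=j+1-v\qquad\text{and}\qquad h=j/2-b$$
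are nonnegative integers.

*Number of components.* Choose a spanning tree of the quotient graph. Call an edge of $\Gamma$ ordinary if its pair of sets belongs to the tree and carries exactly two edges. A pair of the tree carrying $\mu$ edges contributes $\mu-2$ to $j-2b=2h$, and any other pair contributes $\mu$. So at most $4h$ edges are not ordinary.

Suppose that a component contains only ordinary edges and possibly $e_0$. Its Euler circuit projects to a closed walk in the tree. The component therefore contains both edges of every pair that it uses. It shares no sign with the other components and is independent of them, which is impossible if $\nu\ge2$. Hence
$$\nu-1\le4h.\tag{10}$$

*Size of the cumulant.* Expand $\kappa_0(\Gamma)$ over the partitions of the edges of $\bar\Gamma$. A partition into $d$ parts contributes at most $(d-1)!$ in absolute value. It contributes $0$ unless each part has even degrees. So the two edges at a vertex of degree $2$ must lie in the same part.

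Call threads the classes of edges generated by this relation. Since $\sum(\deg-2)=2r$, the degrees which are at least $4$ sum to at most $4r$. There are thus at most $2r$ threads ending at such vertices, and at most $\nu$ other threads.

If there are $w$ threads, the sum of the $(d-1)!$ over their partitions is at most $w^{w-1}$. Indeed it counts the ordered partitions whose first part contains a given thread. As $w\le2j$, (10) gives
$$|\kappa_0(\Gamma)|\le(2j)^{2r+4h}.\tag{11}$$

*Number of graphs.* Removing $e_0$ from an Euler circuit of its component gives a trail from $(1,1)$ to $(1,2)$. Insert the other components one by one. Since the quotient graph is connected, some remaining component meets a set already visited. At such a visit, jump within the set to this component, follow its Euler circuit, and jump back.

We obtain a sequence of $j+1+2(\nu-1)\le2j$ vertices, which together with the positions of the jumps determines $\Gamma$. We count the choices as follows.

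- Without the jumps, the sequence of sets is a closed walk from set $1$ which crosses each of its edges at least twice. There are at most $2^jj^{6h}q^{j/2-h}$ such walks.
- The jumps can be placed in at most $(2j)^{2(\nu-1)}$ ways.
- Read the first and last terms first, then the others in order. Exactly $r+2(\nu-1)$ terms repeat a term already read. They and the terms they repeat can be chosen in at most $(2j)^{2r+4(\nu-1)}$ ways.
- The first and last terms are fixed. Each of the $v-2=j-1-r$ other new vertices has at most $m$ choices within its set.

Sum over $\nu\le1+4h$ and use (11). This gives
$$\sum_{|\Gamma|=j}\kappa_0(\Gamma)^2\le\frac2m(2m\sqrt q)^j\sum_{r,h\ge0}\left(\frac{(2j)^6}m\right)^r\left(\frac{(2j)^{38}}q\right)^h\le\frac8m(2m\sqrt q)^j.\tag{12}$$

*Effect of the conditioning.* The conditioning does not involve $\sigma$. So $\kappa(\Gamma)$ still vanishes unless $\bar\Gamma$ has even degrees. Such a graph has at most $j+1$ vertices, two of which are fixed. There are therefore at most $p^{j-1}(j+1)^{2j}$ of them.

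The conditioning changes each moment of the signs by at most $2e^{-cq}$. Hence $|\kappa-\kappa_0|\le2(j+1)^{j+1}e^{-cq}$. For $2j\le q^{1/40}$ and $q\ge q_0$, it follows that
$$\sum_{|\Gamma|=j}(\kappa(\Gamma)-\kappa_0(\Gamma))^2\le m^{j-1}.$$
With (12), this proves the lemma. ■

### 5.4 The threshold

**Theorem 9** *Consider the random instance.*

*(i) Let $0<\varepsilon<1$, let $q$ be large enough in terms of $\varepsilon$, and let $D\le q^{1/40}$. If*
$$n\le(1-\varepsilon)(1-4\sqrt s)^2\,\frac{m\sqrt q}{2s},$$
*then $\mathcal R_D\ge1-K/(\varepsilon m)$.*

*(ii) Assume H4, $D\le q^{1/40}$ and $D/\log m\to\infty$. Then $\mathcal R_D\to1$ if $\tau<1/2$, and $\mathcal R_D\to0$ if $\tau>1/2$.*

**Proof.** (i) By Lemmas 7 and 8, $\chi_D\le\frac{18}m\sum_{j\ge1}\beta^j$, where
$$\beta=\frac{2(n+D)s\sqrt q}{(1-4\sqrt s)^2(q-1)m}\le1-\frac\varepsilon2$$
for large $q$. The result follows from (8).

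(ii) Since $s\to0$, the case $\tau<1/2$ follows from (i). Let $\tau>1/2$ and choose $\varepsilon$ with $2\tau>1+\varepsilon$. We turn the process of Section 4.2 into a polynomial.

First replace $S_k$ by $I$. The proof of Theorem 6 used only that $S_k$ is a function of $X^k$ equal to $I+o(1)$.

Then replace the functions $f_{a_t}$ successively by polynomials. At step $t$, outside an exponentially unlikely event, the spectra of the $N^t_{k,F}$ and the supports of the corresponding $\mu_\alpha$ lie in a fixed interval. Choose a polynomial which is positive and uniformly close to $f_{a_t}$ on this interval, and has norm $1$ in $L^2(\mu_0)$. The lower bound in (4) loses an arbitrarily small constant, which the strict inequalities (3) absorb. So (7) remains true, and the last step still has $\alpha\ge\frac12(1-a^2)^{-1/2}$.

Let $N=N^{T+1}_{1,\emptyset}$ and take $a$ close to $1$. With probability at least $1-e^{-c'm}$, $N$ has one eigenvalue in a fixed interval $[K_0+2,K_2]$, and all the others in $[-K_0-1,K_0+1]$. By the Bernstein-Walsh theorem, there is a polynomial $\phi$ of degree $O(\log m)$ which is within $1/m$ of $1$ on the first interval and of $0$ on the second. On this event,
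$$\|\phi(N)-u_1u_1'\|_F^2\le K(1-a^2)+2/m.$$

It remains to treat the complementary event. The entries of $\phi(N)$ are polynomials of degree $O(\log m)$ in the entries of the matrices $\hat C^k$ and $\sqrt n\,\hat C^{kl}$. The absolute values of their coefficients sum to at most $m^{O(\log m)}$. These matrix entries have $L^d$ norms $O(d)$, uniformly for $d\ge1$. Therefore
$$E\|\phi(N)\|_F^4\le e^{O(\log^2m)}.$$
By the Cauchy-Schwarz inequality, the contribution of the complementary event tends to $0$.

Finally $\phi(N)$ has degree $O(\log m)$ in $X$. Thus $\limsup\mathcal R_D\le K(1-a^2)$, and we let $a\to1$. ■

Remark that the conditions on $D$ in (ii) can be met as soon as $\log m=o(q^{1/40})$, for instance when $m$ is polynomial in $q$. When $\tau<1/2$ these polynomials are uninformative, although the estimator of Theorem 2 has risk $O(q^{-1/2})$ on the same data.
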